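# Second-Order Structure of a Reverse Convex Programming Problem under Translations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a finite convex function over a compact convex set $Y\subset\mathbb R^n$ outside the interior of a translate $X+a$ of a convex body. No smoothness or definability is assumed. The exact penalty theorem of Yamada, Tanino and Inuiguchi requires a transversality condition. We prove that the translations violating it are covered by countably many $C^2$ hypersurfaces, up to a set of zero $(n-1)$-dimensional measure. For almost every $a$, each stationary value and its multiplier are the value and gradient at $a$ of one of countably many fixed $C^2$ functions.

Both results follow from an extension of the Lusin form of Alexandrov's theorem to the multivalued Legendre transform of a difference of finite convex functions. This extension also shows that the directions of segments on the boundary of a convex body form a $C^2$-rectifiable set. A planar example shows that pointwise stability, including the Kurdyka–Łojasiewicz inequality, can nevertheless fail for a set of linear perturbations of positive measure. Finally, for Lipschitz objectives, distance penalties and Gaussian translations, we bound the tail of the exact penalty parameter with the optimal dimensional factor $n^{1/4}$.

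**Keywords:** Global Optimization, Reverse Convex Programming Problem, Difference of Convex Functions, Second-Order Rectifiability, Exact Penalty Parameter

## 1. Introduction

A reverse convex programming problem asks for the minimum of a convex function on the part of a convex set $Y$ lying outside the interior of a convex body $X$. Yamada, Tanino and Inuiguchi [19] solved it by inner approximation with penalty functions, and in [20] they established an exact penalty parameter for their method. Their assumption (A5) says that $X$ and $Y$ have no common outer normal at a common point. This raises two questions. Which problems violate the assumption, and how do the multipliers, which govern the penalty parameter, depend on the problem?

For smooth data such questions are answered by Sard's theorem and the implicit function theorem. For semialgebraic data they are answered by stratification (Drusvyatskiy, Ioffe and Lewis [7]). Neither tool applies to arbitrary convex data. When $X$ is translated, both questions concern the set
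$$\Gamma(g,h)=\{(x,p)\in\mathbb R^d\times\mathbb R^d:\ p\in\partial g(x)-\partial h(x)\}$$
for finite convex functions $g$ and $h$.

The same set governs line segments on convex surfaces. Ewald, Larman and Rogers [8] proved that the directions of the segments on the boundary of a convex body in $\mathbb R^n$ have $\sigma$-finite $(n-2)$-dimensional measure. Pavlica and Zajíček [15] related these directions to tangent hyperplanes of $g-h$, and their results give rectifiability for $n=3$. Pokorný and Rataj [16, Problem 10.1] record rectifiability in general as a long-standing problem. Fu, Pokorný and Rataj [10] obtained bounds of the expected dimension on the Minkowski content of the corresponding sets of contact elements.

In this paper, we determine the second-order structure of these sets. The main result, Theorem 4.1, holds for all finite convex $g$ and $h$. It says that $\Gamma(g,h)$, together with the values of $g-h$, is covered up to a null set by countably many $C^1$ Legendrian submanifolds. Consequently, the multivalued Legendre transform of $g-h$ is covered up to a null set by graphs of $C^2$ functions. The same regularity follows for the translations violating (A5) and for the directions of segments. These conclusions do not follow from rectifiability, because a $C^1$ graph may meet every $C^2$ graph in a null set (Kohn [13]).

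Several ingredients have earlier sources. Lemma 3.1 is a functional version of the cap covering of [8], and Lemma 3.2 is a local form of the content estimate of [10]. Bounds on Hessian minors of smooth approximations are used in [16]. Lemma 4.1 combines a measure version of the boundary principle of Hartman and Nirenberg [11] with an averaging argument of the kind used by Kaufman [12]. Deriving second-order rectifiability from a generalized Gauss graph goes back to Anzellotti and Serapioni [2]. Lemma 4.3 adapts the description of singular sets due to Zajíček [21].

Section 2 formulates the translated problem and its dual. Section 3 constructs a covering and a family of weak Jacobians. Section 4 proves the main theorem. Section 5 gives its consequences and an example limiting them. Section 6 estimates the exact penalty parameter.

We write $B$ for the closed unit ball, $B(z,r)=z+rB$, $|E|$ for Lebesgue measure and $\mathcal H^d$ for Hausdorff measure. The polar set, support function and normal cone of $X$ are $X^\circ$, $\sigma_X$ and $N_X(x)$. For a convex function $G$ with conjugate $G^*$, we put
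$$\partial_\varepsilon G(x)=\{y:\ G(x)+G^*(y)-\langle x,y\rangle\le\varepsilon\},\qquad \partial_\varepsilon G(A)=\bigcup_{x\in A}\partial_\varepsilon G(x).$$
Matrices carry the operator norm. Unless stated otherwise, $C$ and $c$ are positive constants depending only on the dimension.

## 2. A Reverse Convex Programming Problem with a Translated Constraint

For $a\in\mathbb R^n$, $n\ge2$, consider
$$(RCP(a))\quad\begin{cases}\text{minimize}& f(x),\\ \text{subject to}& x\in Y\setminus\operatorname{int}(X+a).\end{cases}$$
Our assumptions are the following.

(B1) $f:\mathbb R^n\to\mathbb R$ is convex.

(B2) $X$ and $Y$ are nonempty compact convex sets, and $\operatorname{int}X\ne\emptyset$.

Define the compact set
$$\Delta(X,Y)=\bigcup_{\|u\|=1}\big(\partial\sigma_Y(u)-\partial\sigma_X(u)\big).$$
Thus $a\in\Delta(X,Y)$ if and only if $N_Y(x)\cap N_{X+a}(x)\neq\{0\}$ for some $x\in Y\cap(X+a)$. Under the Slater conditions of [20], this is exactly the failure of (A5) for $X+a$ and $Y$.

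Let $f_Y$ equal $f$ on $Y$ and $+\infty$ elsewhere. We call $(x,v)$ a *stationary pair* if
$$0\ne v\in\partial f_Y(x)\cap N_{X+a}(x).$$
Then $v$ is a *multiplier* and $f(x)$ is a *stationary value*. The first part of the next lemma is a form of the duality of Toland [18].

**Lemma 2.1** *Every stationary pair satisfies*
$$a\in\partial f_Y^*(v)-\partial\sigma_X(v),\qquad f(x)=\langle a,v\rangle-(f_Y^*-\sigma_X)(v).\tag{1}$$
*If $a\notin\Delta(X,Y)$, the multipliers form a bounded set, and every local minimizer which does not minimize $f$ over $Y$ belongs to a stationary pair.*

*Proof.* We have $x\in\partial f_Y^*(v)$ and $x-a\in\partial\sigma_X(v)$, which give (1).

Suppose that $(x_j,v_j)$ are stationary pairs with $\|v_j\|\to\infty$. Since $\partial f_Y=\partial f+N_Y$ and $\partial f$ is bounded on $Y$, a limit point of $(x_j,v_j/\|v_j\|)$ gives a common unit normal. Hence $a\in\Delta(X,Y)$.

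A local minimizer $x$ as in the statement lies on $\operatorname{bd}(X+a)$. Take a unit vector $u\in N_{X+a}(x)$. Then $x$ minimizes $f$ on $\{y\in Y:\langle u,y-x\rangle\ge0\}$. Since $u\notin N_Y(x)$, the inequality is strict at some point of $Y$. Thus $\lambda u\in\partial f_Y(x)$ for some $\lambda\ge0$, and the hypothesis excludes $\lambda=0$. □

## 3. Coverings and Jacobians for a Difference of Convex Functions

In Sections 3 and 4, $g,h:\mathbb R^d\to\mathbb R$ are convex, and
$$F=g-h,\qquad G=g+h+\tfrac12\|\cdot\|^2,\qquad \Gamma=\Gamma(g,h).$$
The set $\Gamma$ is closed. Its part over $A\subset\mathbb R^d$ is $\Gamma_A=\Gamma\cap(A\times\mathbb R^d)$.

The map $x(y)=\nabla G^*(y)$ is proper and $1$-Lipschitz. Let $D$ be the set where $G$ is differentiable, equivalently where both $g$ and $h$ are differentiable, and let $D^*=\{y:x(y)\in D\}$. These are Borel sets, and $x(\cdot)$ is a homeomorphism from $D^*$ onto $D$. For $y\in D^*$ put
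$$p(y)=\nabla F(x(y)),\qquad\Phi(y)=(x(y),p(y)).$$
Then $\Phi$ is a homeomorphism from $D^*$ onto $\Gamma_D$.

### 3.1 A Covering by Convex Cells

**Lemma 3.1** *Let $A$ be nonempty and compact, and let $0<\varepsilon\le1$. There are finitely many points $x_i\in A$ and symmetric convex bodies $N_i\subset\sqrt\varepsilon B$ with the following properties, where $W_i=\varepsilon N_i^\circ\supset\sqrt\varepsilon B$.*

(i) *The sets $x_i+N_i/16$ cover $A$, and no point lies in more than $C$ of the sets $x_i+N_i/8$.*

(ii) *$G(x_i+z)+G(x_i-z)-2G(x_i)\le\varepsilon$ for $z\in N_i$.*

(iii) *If $\psi\in\{g,h,G\}$ and $b_0\in\partial\psi(x_i)$, then $\partial\psi(x_i+N_i/2)\subset b_0+2W_i$. Moreover, $\partial G(x_i+N_i/2)\subset\partial_\varepsilon G(x_i)$.*

(iv) *$\sum_i|W_i|\le C|\partial_\varepsilon G(A)|$.*

*Proof.* Put
$$N(x)=\{z:G(x+z)+G(x-z)-2G(x)\le\varepsilon\},\qquad W(x)=\varepsilon N(x)^\circ.$$
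The second difference of $G$ is at least $\|z\|^2$, so $N(x)\subset\sqrt\varepsilon B$.

For $b_0\in\partial\psi(x)$, the function $\bar\psi=\psi-\psi(x)-\langle b_0,\cdot-x\rangle$ takes values in $[0,\varepsilon]$ on $x+N(x)$. Let $x'\in x+N(x)/2$, $b\in\partial\psi(x')$ and $z\in N(x)/2$. Then
$$\langle b-b_0,z\rangle\le\bar\psi(x'+z)-\bar\psi(x')\le\varepsilon,$$
so $b-b_0\in2W(x)$. For $\psi=G$ we also obtain
$$G(x)+G^*(b)-\langle x,b\rangle\le\langle b-b_0,x'-x\rangle\le\varepsilon.$$
This proves (ii) and (iii) for any choice of the $x_i$, with $N_i=N(x_i)$.

For these $x'$ and $z$, the second difference of $G$ at $x'$ along $z$ is at most $2\varepsilon$. By convexity, $N(x)/4\subset N(x')$. Exchanging the two points gives
$$N(x)/4\subset N(x')\subset4N(x)\qquad(x'\in x+N(x)/8).\tag{2}$$

Let $\rho=1/300$, and consider any finite family $x_i\in A$ for which the sets $x_i+\rho N_i$ are disjoint. We prove (iv) for this family. The support function of $K_i=\partial_\varepsilon G(x_i)$ is [17, Section 23]
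$$\sigma_{K_i}(z)=\inf_{s>0}\frac{G(x_i+sz)-G(x_i)+\varepsilon}{s}.$$
Let $z\in\operatorname{bd}N_i$. One of $\bar G(x_i\pm z)$ is at least $\varepsilon/2$, say the first. Considering $s\le1$ and $s\ge1$ separately gives $\sigma_{K_i}(z)\ge\langle b_0,z\rangle+\varepsilon/2$. Also $\sigma_{K_i}(-z)\ge-\langle b_0,z\rangle$. Hence $K_i-K_i\supset W_i/2$. By John's ellipsoid theorem, $K_i$ contains a translate $y_i+W_i/(4d)$.

Write $\mathcal D(x,y)=G(x)+G^*(y)-\langle x,y\rangle\ge0$. Fix $y$, and put $L=\{x:\mathcal D(x,y)\le3\varepsilon\}$. Suppose that $y\in y_i+W_i/(8d)$. By (ii), $x_i+N_i\subset L$. For $x\in L$ and $w\in W_i/(8d)$,
$$0\le\mathcal D(x,y+w)=\mathcal D(x,y)+\mathcal D(x_i,y+w)-\mathcal D(x_i,y)-\langle x-x_i,w\rangle\le4\varepsilon-\langle x-x_i,w\rangle .$$
Thus $L\subset x_i+32dN_i$, and $x_i+\rho N_i$ occupies at least a fraction $c$ of $L$. By disjointness, $y$ lies in at most $C$ of the sets $y_i+W_i/(8d)$. This proves (iv).

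Since $|W_i|\ge c\varepsilon^{d/2}$, there is a maximal finite disjoint family. For $x\in A$, the set $x+\rho N(x)$ meets some $x_i+\rho N_i$. By (2), $N(x)\subset16N_i$, so $x\in x_i+17\rho N_i\subset x_i+N_i/16$.

Finally, if $x\in x_i+N_i/8$, then (2) shows that $x_i+\rho N_i$ is contained in $x+N(x)$ and has volume at least $c|N(x)|$. This bounds the overlap in (i). □

**Lemma 3.2** *For compact $A$ and $0<\varepsilon\le1$, the set $\Gamma_A$ is covered by at most $C\varepsilon^{-d/2}|\partial_\varepsilon G(A)|$ balls of radius $\sqrt\varepsilon$. Consequently, $\mathcal H^d(\Gamma_A)\le C|\partial G(A)|<\infty$, and*
$$\mathcal H^d(\Phi(E))\le C|E|\quad\text{for every Borel set }E\subset D^*.\tag{3}$$

*Proof.* The part of $\Gamma$ over $x_i+N_i/16$ lies in a translate of $\sqrt\varepsilon B\times4W_i$. Since $W_i\supset\sqrt\varepsilon B$, it is covered by $C\varepsilon^{-d/2}|W_i|$ balls of radius $\sqrt\varepsilon$. Now sum over $i$.

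As $\varepsilon\downarrow0$, the compact sets $\partial_\varepsilon G(A)$ decrease to $\partial G(A)$. This gives the bound on $\mathcal H^d(\Gamma_A)$. Inner regularity gives (3). □

### 3.2 Weak Jacobians

Let $g_j,h_j$ be smooth convex mollifications converging locally uniformly to $g,h$, and define $F_j,G_j$ accordingly. We use the following fact [17, Theorem 24.5]:

(G) If $z_j\to x$, then $(\nabla g_j(z_j),\nabla h_j(z_j))$ is bounded, and its limit points lie in $\partial g(x)\times\partial h(x)$.

Each $\nabla G_j$ is a diffeomorphism of $\mathbb R^d$. Its inverse $x^j(y)$ converges locally uniformly to $x(y)$. For $t\in\mathbb R$ and a symmetric matrix $S$, put
$$J_j(t,S,y)=\frac{\det(\nabla^2F_j+t\nabla^2G_j+S)}{\det\nabla^2G_j}\big(x^j(y)\big).$$
This is the Jacobian of $y\mapsto\nabla F_j(x^j(y))+ty+Sx^j(y)$. Since $-\nabla^2G_j\preceq\nabla^2F_j\preceq\nabla^2G_j$ and $\nabla^2G_j\succeq I$,
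$$|J_j(t,S,y)|\le(1+|t|+\|S\|)^d.$$
Thus $J_j$ is a polynomial of degree $d$ in $(t,S)$, monic in $t$, whose coefficients are bounded uniformly in $j$ and $y$. We pass to a subsequence along which all coefficients converge weakly-$*$ in $L^\infty(\mathbb R^d)$. Denote the limiting polynomial, with bounded Borel coefficients, by $J(t,S,y)$.

A point $y\in D^*$ is called *degenerate* if $J(0,S,y)=0$ for all symmetric $S$.

## 4. A Second-Order Covering Theorem

A $d$-dimensional $C^1$ submanifold of the space of triples $(x,p,z)\in\mathbb R^{2d+1}$ is *Legendrian* if $dz=\langle p,dx\rangle$ on it. Our aim is to cover
$$\widehat\Gamma=\{(x,p,F(x)):(x,p)\in\Gamma\}$$
by such submanifolds. Since $F$ is locally Lipschitz, the projection from $\widehat\Gamma$ to $\Gamma$ is locally bi-Lipschitz.

### 4.1 Degenerate Points

**Lemma 4.1** *The image under $\Phi$ of the set of degenerate points has zero $\mathcal H^d$ measure.*

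*Proof.* Suppose otherwise. We shall find a cell in which many projections $(x,p)\mapsto p+Sx$ are more concentrated than a set of positive $\mathcal H^d$ measure permits.

*Step 1: choice of a cell.* By (3), the measure $E\mapsto\mathcal H^d(\Phi(E))$ has a density with respect to Lebesgue measure. This density is bounded away from zero on a set of degenerate points of positive measure. The upper $d$-density of $\mathcal H^d$ restricted to $\Gamma$ is finite almost everywhere [9, 2.10.19]. Together with Lusin's theorem, this gives a compact set $E$ of degenerate points and a constant $K$ such that $|E|>0$, the coefficients of $J$ are continuous on $E$, and
$$|\{y\in E:\Phi(y)\in B(z,r)\}|\le Kr^d\qquad(z\in\mathbb R^{2d},\ r>0).\tag{4}$$

Apply Lemma 3.1 to $A=x(E)$, and put
$$V_i=\{y:x(y)\in x_i+N_i/8\},\qquad E_i=\{y\in E:x(y)\in x_i+N_i/16\}.$$
The sets $V_i$ have bounded overlap, lie in $\partial_\varepsilon G(A)$, and satisfy $|V_i|\le2^d|W_i|$. Since $\partial_\varepsilon G(A)$ decreases to $E$, as $\varepsilon\to0$ we have
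$$\sum_i|E_i|\ge|E|,\qquad\sum_i|W_i|\le C|E|,\qquad\sum_i|V_i\setminus E|\to0 .$$
For small $c$, the indices with $|E_i|\ge c|W_i|$ contribute at least $|E|/2$ to the first sum. They therefore contribute at least $2^{-d-1}|E|$ to the second. So for each small $\varepsilon$ we can choose one index $i$ with
$$|E_i|\ge c|W_i|,\qquad|V_i\setminus E|=o(|W_i|).\tag{5}$$

Along a sequence $\varepsilon\to0$, the chosen points $x_i$ converge to $x(y_0)$ for some $y_0\in E$. Since $V_i\subset\partial_\varepsilon G(x_i)$ and $\partial G(x(y_0))=\{y_0\}$, the sets $V_i$ shrink to $y_0$.

Fix $0<t<1/2$ with $J(t,0,y_0)\ne0$. This excludes only finitely many $t$. Let $S$ be uniformly distributed in the unit ball of symmetric matrices, and put $J_S=J(t,S,y_0)$. Degeneracy gives $|J_S|\le Ct$. Since $J_S$ is a nonzero polynomial in $S$, there is $\kappa=\kappa(t)>0$ such that $|J_S|\ge\kappa$ with probability at least $1/2$. Moreover, uniformly in $S$,
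$$\int_{V_i\cap E}|J(t,S,y)-J_S|\,dy=o(|W_i|).\tag{6}$$

*Step 2: concentration of a projection.* Fix $S$ with $|J_S|\ge\kappa$. Put
$$g'=g+tG+\tfrac12\langle(S+I)x,x\rangle,\qquad h'=h+\tfrac12\|x\|^2,\qquad\psi_j=\nabla F_j+t\nabla G_j+Sx.$$
The functions $g',h'$ are convex, and their second differences are at most four times those of $G$. By (G), limit points of the graphs of $\psi_j$ lie in $\Gamma(g',h')$.

Choose a matrix $T$ with $TB\subset N_i\subset\sqrt d\,TB$, and choose $b'\in\partial g'(x_i)$ and $b''\in\partial h'(x_i)$. Introduce the coordinates
$$x=x_i+T\xi,\qquad p=b'-b''+\varepsilon T^{-\top}\pi.$$
In these coordinates $\Gamma(g',h')$ becomes $\Gamma(\tilde g,\tilde h)$, where
$$\tilde g(\xi)=\varepsilon^{-1}\big[g'(x_i+T\xi)-g'(x_i)-\langle b',T\xi\rangle\big]$$
and $\tilde h$ is defined similarly.

Both functions take values in $[0,4]$ on $\tilde N=T^{-1}N_i\supset B$. Hence the $t^2$-subdifferentials of $\tilde g+\tilde h+\frac12\|\xi\|^2$ on $\tilde N/8$ lie in $CB$. By Lemma 3.2, the part of $\Gamma(\tilde g,\tilde h)$ over $\tilde N/8$ is covered by $Ct^{-d}$ balls of radius $t$.

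The gauge of $\tilde N$ is $1$-Lipschitz. Averaging over $r\in(1/16,1/8)$, we find an $r$ for which the part over $\operatorname{bd}(r\tilde N)$ is covered by $Ct^{1-d}$ of these balls. Put $\Omega=x_i+r\operatorname{int}N_i$.

In the $\pi$-coordinates take the closed cubes $Q$ of side $2t$ centred on $t\mathbb Z^d$. Let $\varphi_Q$ be the associated partition of unity by products of tent functions. In the original coordinates,
$$\omega:=\int\varphi_Q\,dp\ge ct^d|W_i|,\qquad Q-Q\subset CtW_i .$$
Call $Q$ a *boundary cube* if it meets $\partial g'(x)-\partial h'(x)$ for some $x\in\operatorname{bd}\Omega$. There are at most $Ct^{1-d}$ boundary cubes.

For all large $j$, every other cube misses $\psi_j(\operatorname{bd}\Omega)$. For such a cube the degree formula gives
$$\int_{\{y:\,x^j(y)\in\Omega\}}\varphi_Q\big(\psi_j(x^j(y))\big)J_j(t,S,y)\,dy=m_{Q,j}\,\omega,\qquad m_{Q,j}\in\mathbb Z.\tag{7}$$
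For large $j$, the domain of integration lies in $V_i$, and only cubes from a fixed finite family contribute.

Put
$$\Psi(y)=p(y)+ty+Sx(y),\qquad \nu_Q=\int_{\{y\in E:\,x(y)\in\Omega\}}\varphi_Q(\Psi(y))\,dy.$$
The contributions of $V_i\setminus E$ to (7) have absolute values summing to at most $C|V_i\setminus E|$. On $E$ we have the bounded pointwise convergence
$$1_\Omega(x^j(y))\,\varphi_Q(\psi_j(x^j(y)))\longrightarrow1_\Omega(x(y))\,\varphi_Q(\Psi(y)).$$
This also holds when $x(y)\in\operatorname{bd}\Omega$, because then $\varphi_Q(\Psi(y))=0$. By weak-$*$ convergence, (5) and (6), we can choose $j$ so large that $m_Q=m_{Q,j}$ satisfies
$$\sum_{Q\text{ not boundary}}|m_Q\omega-J_S\nu_Q|=o(|W_i|).\tag{8}$$
Here $j$ may depend on $\varepsilon$ and $S$, but the bound is uniform in $S$.

Since $|J_S|\le Ct$ and $\sum_Q\nu_Q\le C|W_i|$, (8) shows that at most $Ct^{1-d}$ cubes have $m_Q\ne0$ when $\varepsilon$ is small. Since $|J_S|\ge\kappa$, it also shows that the cubes with $m_Q=0$ have total mass $\sum\nu_Q=o(|W_i|)$. Therefore, for small $\varepsilon$, the map $\Psi$ sends at least half of $E_i$ into a union of $Ct^{1-d}$ cubes.

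We have $E_i-E_i\subset4W_i$. So there is a dimensional constant $C_1$ such that any two points of $E_i$ sent into the same cube form a pair in
$$\mathcal C_S=\{(y,y')\in E_i^2:\ p(y')-p(y)+S(x(y')-x(y))\in C_1tW_i\}.$$
The Cauchy–Schwarz inequality gives $|\mathcal C_S|\ge ct^{d-1}|E_i|^2$. This holds with probability at least $1/2$, so
$$\mathbb E|\mathcal C_S|\ge ct^{d-1}|E_i|^2.\tag{9}$$

*Step 3: an opposite estimate.* Fix $y\in E_i$, and write $\delta x=x(y')-x(y)$ and $\delta p=p(y')-p(y)$. Then $\|\delta x\|\le\sqrt\varepsilon$.

If $\|\delta x\|\le t\sqrt\varepsilon$ and $(y,y')\in\mathcal C_S$, then $\delta p\in CtW_i$. These points $\Phi(y')$ are covered by $C\varepsilon^{-d/2}|W_i|$ balls of radius $t\sqrt\varepsilon$. By (4), the corresponding $y'$ have measure at most $CKt^d|W_i|$.

Divide the remaining $y'$ into $C\log(1/t)$ classes of the form $s/2<\|\delta x\|\le s$. In such a class, $S\delta x$ is supported in $sB$ and has density at most $Cs^{-d}$. Indeed, $S\mapsto Se$ is a linear surjection for every unit vector $e$, and the law of $S$ is invariant under orthogonal conjugation. Hence
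$$\mathbb P\big((y,y')\in\mathcal C_S\big)\le Cs^{-d}\,|\{w\in C_1tW_i:\|w-\delta p\|\le s\}|.$$
Integrate over $y'$ and exchange the integrals. For fixed $w$, the points $\Phi(y')$ in question lie in a ball of radius $2s$. By (4), the class contributes at most $CKt^d|W_i|$.

Summing over the classes and integrating over $y$ gives
$$\mathbb E|\mathcal C_S|\le CKt^d\log(1/t)\,|W_i||E_i|.$$
With (5) and (9), this implies $1\le CKt\log(1/t)$. Neither $C$ nor $K$ depends on $t$, so a small $t$ gives a contradiction. □

### 4.2 Nondegenerate Points

We use the following consequence of the results of Calderón and Zygmund [5]; see also Alberti, Bianchini and Crippa [1].

(L) Let $O\subset\mathbb R^d$ be open, $u\in W^{1,1}_{\rm loc}(O)$ and $\nabla u\in BV_{\rm loc}(O)$. There are countably many $C^2$ functions such that, at almost every point of $O$, the pair $(u,\nabla u)$ agrees with the value and gradient of one of them.

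**Lemma 4.2** *There are countably many Legendrian submanifolds whose union contains $(x(y),p(y),F(x(y)))$ for almost every nondegenerate $y\in D^*$.*

*Proof.* It suffices to treat $E=\{y\in D^*:J(0,S,y)\ne0\}$ for one rational symmetric matrix $S$. Constants may now depend on $S$. Put
$$H=F+\tfrac12\langle Sx,x\rangle,\qquad H_j=F_j+\tfrac12\langle Sx,x\rangle,\qquad q(y)=p(y)+Sx(y).$$
Let $\Gamma^S=\{(x,p+Sx):(x,p)\in\Gamma\}$, with fibres $\Gamma^S(q)=\{x:(x,q)\in\Gamma^S\}$. By Lemma 3.2 and Eilenberg's inequality [9, 2.10.25], almost every fibre is locally finite.

*Step 1: signed sums over the fibres.* For $\chi\in C_c^1(\mathbb R^d)$ define, at regular values $q$ of $\nabla H_j$,
$$n_j[\chi](q)=\sum_{\nabla H_j(x)=q}\chi(x)\operatorname{sign}\det\nabla^2H_j(x).$$
The rows of a cofactor matrix are divergence free. The area formula and integration by parts therefore give, for every test function $\eta$,
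$$\int n_j[\chi]\,\nabla\eta\,dq=-\int\eta(\nabla H_j)\,(\operatorname{cof}\nabla^2H_j)\nabla\chi\,dx.\tag{10}$$

Write $\nabla^2H_j=M^{1/2}AM^{1/2}$, where $M=\nabla^2G_j\succeq I$ and $\|A\|\le C$. Then
$$|\det\nabla^2H_j|+\|\operatorname{cof}\nabla^2H_j\|\le C\det\nabla^2G_j.\tag{11}$$
The integral of $\det\nabla^2G_j$ over a ball is the volume of its image under $\nabla G_j$, which is bounded in $j$. Thus $n_j[\chi]$ is bounded in $BV(\mathbb R^d)$, with supports in a fixed bounded set.

Let $\lambda_j$ be the image of the signed measure $\det\nabla^2H_j\,dx$ under $x\mapsto(x,\nabla H_j(x))$. Pass to a locally weakly convergent subsequence, with limit $\lambda$. By (G), $\lambda$ is supported on $\Gamma^S$. Its $x$-marginal is the image of $J(0,S,y)\,dy$ under $x(\cdot)$.

Over $D$, the set $\Gamma^S$ is a graph, and $x(\cdot)$ is injective on $D^*$. Hence, for bounded Borel sets $E'\subset D^*$,
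$$\lambda\{(x(y),q(y)):y\in E'\}=\int_{E'}J(0,S,y)\,dy.\tag{12}$$

By $BV$ compactness, the $q$-marginal of $\chi(x)\lambda$ is absolutely continuous for every $\chi\in C_c^1$. If $Z$ is a Borel null set, the measure $A\mapsto\lambda(A\times Z)$ consequently vanishes. By (12),
$$|Z|=0\quad\Longrightarrow\quad|\{y\in E:q(y)\in Z\}|=0.\tag{13}$$

*Step 2: isolation of one branch.* Let $U$ be an open ball with rational centre and radius, and let $U'$ be the concentric closed ball of twice the radius. Choose a smooth $\chi$ which equals $1$ on $U$ and is supported in $U'$. Put
$$O=\{q:\Gamma^S(q)\cap(U'\setminus U)=\emptyset\},\qquad P=\{q\in O:\Gamma^S(q)\cap U\text{ is a single point}\}.$$
The set $O$ is open and $P$ is Borel. For $q\in P$, denote the single point by $x_U(q)$.

On each ball compactly contained in $O$, and for large $j$, the function $n_j[\chi]$ is constant and equals the degree of $\nabla H_j$ on $U$. These integers converge. So the $q$-marginal of $\chi\lambda$ has a locally constant integer density $m$ on $O$.

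We claim that $m(q(y))\ne0$ for almost every $y\in E$ with $x(y)\in U$ and $q(y)\in P$. Otherwise there is a compact set $E'$ of such points, with $|E'|>0$, on which $m(q(y))=0$ and $J(0,S,y)$ has one sign. The part of $\Gamma^S$ in $U'\times q(E')$ is exactly the image of $E'$. By (12),
$$0=\int_{q(E')}m\,dq=\int_{E'}J(0,S,y)\,dy,$$
which is impossible.

*Step 3: second-order regularity of the branch.* Put
$$w_j(x)=\langle\nabla H_j(x),x\rangle-H_j(x),\qquad u_j=n_j[\chi w_j].$$
We have $\nabla w_j=(\nabla^2H_j)x$. Apply (10) to $\chi w_j$. Locally in $O$, and for large $j$, the term containing $\nabla\chi$ vanishes. Therefore
$$\nabla u_j=n_j[\chi x]$$
there, in the sense of distributions.

The functions $u_j$ are bounded in $L^1$, and the right-hand side is bounded in $BV$. Along a subsequence, $u_j\to u$ and $n_j[\chi x]\to\nabla u$ locally in $L^1(O)$ and almost everywhere. Moreover, $\nabla u\in BV_{\rm loc}(O)$.

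By (11) and Fatou's lemma, for almost every $q\in P$ the number of solutions of $\nabla H_j(x)=q$ in $U'$ is bounded along a further subsequence, which may depend on $q$. By (G), all these solutions converge to $x_U(q)$. Their signs add up to $m(q)$. Consequently,
$$u(q)=m(q)\big[\langle q,x_U(q)\rangle-H(x_U(q))\big],\qquad\nabla u(q)=m(q)\,x_U(q).$$

Apply (L), and divide the resulting functions by all nonzero integers. We obtain countably many $C^2$ functions $\phi$. For almost every $q\in P$ with $m(q)\ne0$, the point $(x_U(q),q,H(x_U(q)))$ lies on one of the Legendrian submanifolds
$$\{(\nabla\phi(q),\ q,\ \langle q,\nabla\phi(q)\rangle-\phi(q))\}.$$

By (13) and the local finiteness of almost every fibre, almost every $y\in E$ has $x(y)\in U$ and $q(y)\in P$ for some rational ball $U$. Step 2 and (13) remove the remaining exceptions. Finally, the diffeomorphism
$$(x,q,z)\mapsto(x,\ q-Sx,\ z-\tfrac12\langle Sx,x\rangle)$$
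maps Legendrian submanifolds to Legendrian submanifolds. □

### 4.3 Points of Nondifferentiability

Call the part of $\widehat\Gamma$ over $D$ the *regular part* associated with $(g,h)$.

**Lemma 4.3** *The set $\widehat\Gamma$ is covered by countably many images of regular parts associated with pairs of finite convex functions on $\mathbb R^d$. Each image is taken under a smooth diffeomorphism preserving the form $dz-\langle p,dx\rangle$.*

*Proof.* Let $(x,p)\in\Gamma$, and suppose that the affine hull of $\partial G(x)$ has a direction space $V$ of dimension $k\ge1$. After permuting coordinates, $V$ projects bijectively onto the first $k$ coordinates. Write $x=(s,\xi)$ and $p=(p',p'')$ accordingly. For $0\le\tau<1$, the set
$$\partial(G+\tau F)(x)=(1+\tau)\partial g(x)+(1-\tau)\partial h(x)+x$$
has the same direction space $V$.

Choose affinely independent rational points $\alpha_0,\dots,\alpha_k$ in the interior of the projection of $\partial G(x)$. Choose a rational $\tau\in(0,1)$ so small that $\alpha_0$ lies in the projection of $\partial(G+\tau F)(x)$. Define finite convex functions on $\mathbb R^{d-k}$ by
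$$u_l(\zeta)=\min_{s'}\,[G(s',\zeta)-\langle\alpha_l,s'\rangle],\qquad u_*(\zeta)=\min_{s'}\,[(G+\tau F)(s',\zeta)-\langle\alpha_0,s'\rangle].$$
At $\zeta=\xi$ all the minima are attained at $s$. The set $\partial u_l(\xi)=\{\beta:(\alpha_l,\beta)\in\partial G(x)\}$ is a single point $\beta_l$, and likewise $\partial u_*(\xi)=\{\beta_*\}$. So all these functions are differentiable at $\xi$.

Define $\theta:\mathbb R^{d-k}\to\mathbb R^k$ and $\tilde F$ by
$$\langle\alpha_l-\alpha_0,\theta\rangle=u_0-u_l\quad(1\le l\le k),\qquad\tilde F=(u_*-u_0)/\tau.$$
Then $\theta(\xi)=s$ and $\tilde F(\xi)=F(x)$. The linear map $\ell(\alpha,\beta)=\beta+\theta'(\xi)^\top\alpha$ vanishes on the vectors $(\alpha_l-\alpha_0,\beta_l-\beta_0)$, and hence on $V$.

There is $y\in\partial G(x)$ with $y+\tau p\in\partial(G+\tau F)(x)$. Applying $\ell$ to both points gives $\tau\ell(p)=\beta_*-\beta_0$, that is,
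$$p''=\nabla\tilde F(\xi)-\theta'(\xi)^\top p'.$$
Thus the function $F^\sharp(\alpha,\zeta)=\tilde F(\zeta)-\langle\alpha,\theta(\zeta)\rangle$ has gradient $(-s,p'')$ and value $F(x)-\langle p',s\rangle$ at $(p',\xi)$. The diffeomorphism
$$((s,\xi),(p',p''),z)\mapsto((p',\xi),(-s,p''),z-\langle p',s\rangle)$$
preserves $dz-\langle p,dx\rangle$. It sends our point of $\widehat\Gamma$ to the triple consisting of $(p',\xi)$ and this gradient and value.

It remains to decompose $F^\sharp$. It is a linear combination of the convex functions $u$ defined above and of products $bu$, where $b$ is a coordinate of $\alpha$. For a large integer $M$, near $(p',\xi)$ we have
$$bu=\tfrac14(u+M+b)_+^2-\tfrac14(u+M-b)_+^2-Mb.$$
Both squares are convex on $\mathbb R^d$ and differentiable at $(p',\xi)$. Hence, near that point, $F^\sharp$ agrees with a difference of two finite convex functions which are both differentiable at it.

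There are only countably many choices of $k$, the permutation, the $\alpha_l$, $\tau$ and $M$. □

**Theorem 4.1** *For all convex functions $g,h:\mathbb R^d\to\mathbb R$, the set*
$$\widehat\Gamma=\{(x,p,g(x)-h(x)):\ p\in\partial g(x)-\partial h(x)\}$$
*has locally finite $\mathcal H^d$ measure. Except for a set of zero $\mathcal H^d$ measure, it is contained in a countable union of $C^1$ Legendrian submanifolds.*

*Proof.* Local finiteness follows from Lemma 3.2. Lemmas 4.1 and 4.2, together with (3), prove the covering assertion for the regular part of every pair. Lemma 4.3 extends it to the whole set. □

## 5. Stationary Values and Exceptional Translations

### 5.1 Coverings by $C^2$ Graphs

The *multivalued Legendre transform* of $F=g-h$ is the set
$$\mathcal L=\{(p,\langle p,x\rangle-F(x)):\ p\in\partial g(x)-\partial h(x)\}\subset\mathbb R^{d+1}.$$
For $h=0$ it lies on the graph of $g^*$, and the next theorem reduces to the Lusin form of Alexandrov's theorem.

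**Theorem 5.1** *Let $g,h:\mathbb R^d\to\mathbb R$ be convex. There are $C^2$ functions $\phi_1,\phi_2,\dots$ on open subsets of $\mathbb R^d$ and a set $Z\subset\mathbb R^{d+1}$ with $\mathcal H^d(Z)=0$ having the following property. If $p\in\partial g(x)-\partial h(x)$ and $(p,\langle p,x\rangle-F(x))\notin Z$, then for some $i$,*
$$\langle p,x\rangle-F(x)=\phi_i(p),\qquad x=\nabla\phi_i(p).\tag{14}$$
*For almost every $p$, the solutions $x$ of $p\in\partial g(x)-\partial h(x)$ form a locally finite set, and each of them satisfies (14) for some $i$.*

*Proof.* On a Legendrian submanifold, $w=\langle p,x\rangle-z$ satisfies $dw=\langle x,dp\rangle$. Where the projection to $p$ has rank $d$, the submanifold is locally described by $C^1$ functions $x(p)$ and $w=\phi(p)$. Since $\nabla\phi=x$, the function $\phi$ is $C^2$. Countably many such neighbourhoods suffice.

At the other points, the map to $(p,w)$ has rank less than $d$, because $dw$ is a combination of the components of $dp$. By the area formula, their image is $\mathcal H^d$-null. The exceptional set of Theorem 4.1 also has a null image. Let $Z$ be the union of these images.

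The projection of $Z$ to $p$ is Lebesgue null. Local finiteness follows from Lemma 3.2 and Eilenberg's inequality. □

**Theorem 5.2** *Let $X,Y\subset\mathbb R^n$, $n\ge2$, be nonempty compact convex sets. Then $\mathcal H^{n-1}(\Delta(X,Y))<\infty$, and $\Delta(X,Y)$ is covered up to an $\mathcal H^{n-1}$-null set by countably many $C^2$ hypersurfaces.*

*Proof.* Up to positive scaling and signed permutations of coordinates, every normal has the form $u=(\xi,1)$ with $\|\xi\|\le\sqrt n$. Put $g(\xi)=\sigma_Y(\xi,1)$ and $h(\xi)=\sigma_X(\xi,1)$.

A point of $\partial\sigma_Y(u)$ has the form $(b,g(\xi)-\langle b,\xi\rangle)$ with $b\in\partial g(\xi)$, and similarly for $X$. Hence a point of $\partial\sigma_Y(u)-\partial\sigma_X(u)$ has the form
$$(p,\ F(\xi)-\langle p,\xi\rangle),\qquad p\in\partial g(\xi)-\partial h(\xi).$$
This is a point of $\mathcal L$ with its last coordinate reversed. Apply Lemma 3.2 and Theorem 5.1 with $d=n-1$. □

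**Corollary 5.1** *Let $K\subset\mathbb R^n$, $n\ge3$, be a convex body. The directions of the nondegenerate segments in $\operatorname{bd}K$ are covered, up to an $\mathcal H^{n-2}$-null set, by countably many $C^2$ hypersurfaces of the unit sphere.*

*Proof.* Such a segment crosses two hyperplanes $x_i=s$ and $x_i=t$, with $s<t$ rational. Identify the corresponding sections $K_s,K_t$ with subsets of $\mathbb R^{n-1}$, and let $b_s,b_t$ be the crossing points.

The segment lies in a supporting hyperplane of $K$. Deleting the $i$th coordinate of its outer normal gives a nonzero vector, which is normal to $K_s$ at $b_s$ and to $K_t$ at $b_t$. Thus $b_t-b_s\in\Delta(K_s,K_t)$.

Up to sign, the direction of the segment is the normalization of $(b_t-b_s,t-s)$. For fixed $i,s,t$, this normalization is a smooth diffeomorphism from $\mathbb R^{n-1}$ onto an open hemisphere. Theorem 5.2 completes the proof. □

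**Theorem 5.3** *Assume (B1) and (B2). There are countably many $C^2$ functions $\phi_i$ on open subsets of $\mathbb R^n$ with the following property. For almost every $a$, we have $a\notin\Delta(X,Y)$, problem $(RCP(a))$ has finitely many multipliers, and every stationary pair $(x,v)$ satisfies*
$$f(x)=\phi_i(a),\qquad v=\nabla\phi_i(a)$$
*for some $i$.*

*Proof.* The set $\Delta(X,Y)$ is Lebesgue null by Theorem 5.2. The functions $f_Y^*$ and $\sigma_X$ are finite and convex. Apply Theorem 5.1 to them and use (1). For almost every $a$, the set of multipliers is locally finite, and it is bounded by Lemma 2.1. □

### 5.2 Failure of Pointwise Stability

Theorem 5.1 does not say that the critical points for all nearby parameters stay on the same branch. We now show that no such statement holds, even for $C^1$ data.

A $C^1$ function $u$ has the *Kurdyka–Łojasiewicz property* at a minimizer $\bar x$ if
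$$\varphi'(u(x)-u(\bar x))\,\|\nabla u(x)\|\ge1$$
for all $x$ near $\bar x$ with $u(x)>u(\bar x)$. Here $\varphi$ is a continuous increasing concave function on some interval $[0,s_0)$, differentiable on $(0,s_0)$, with $\varphi(0)=0$.

Bolte, Daniilidis, Ley and Mazet [4] constructed a convex function without this property. For a convex function, however, almost every linear perturbation which has a minimizer has the property, by Alexandrov's theorem applied to the conjugate. Differences of convex functions behave differently.

**Theorem 5.4** *For every $\eta\in(0,1)$ there are $C^1$ convex functions $g,h$ on $\mathbb R^2$ and a set $P\subset(0,1)^2$ with $|P|\ge1-\eta$ such that the following holds for each $p\in P$. The function $F_p=g-h-\langle p,\cdot\rangle$ has a unique global minimizer $\bar x$, and it does not have the Kurdyka–Łojasiewicz property there. Moreover, there are points $x^j\to\bar x$, $x^j\ne\bar x$, with $\|\nabla F_p(x^j)\|=o(\|x^j-\bar x\|)$.*

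*Proof.* Put $\delta_0=1$. Given $\delta_{j-1}$, put $w_j=2^{-j}\delta_{j-1}/3$ and choose a smooth $\chi_j:\mathbb R\to[0,1]$ with these properties:

- Its support is a finite union of closed intervals in $(0,1)$, of total length at most $\eta2^{-j}$, disjoint from the earlier supports.
- Every point of $(0,1)$ outside the earlier supports is within $w_j$ of a point where $\chi_j=1$.

Then choose $0<\delta_j\le\delta_{j-1}/3$ with
$$4\cdot2^j\delta_j\,(1+\|\chi_j'\|_\infty^2+\|\chi_j''\|_\infty)\le2^{-j}.\tag{15}$$

Let $E_0=[0,1]$. Obtain $E_j$ by keeping the two end intervals of length $\delta_j$ in each interval of $E_{j-1}$. All gaps of $E_j$ have length at least $\delta_{j-1}/3$. Let $\gamma$ be the associated Cantor function, extended by $0$ on the left and $1$ on the right. Put
$$b_j(t)=4\cdot2^{-j}\int_0^t\sin(2\pi2^j\gamma(s))\,ds.$$
On each interval of $E_j$ the integrand is odd about the midpoint and nonnegative on the left half. Hence $0\le b_j\le4\delta_j$, and $b_j$ vanishes outside $E_j$. Also $|b_j''|\le8\pi\,d\gamma$ as measures. Define
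$$F(x_1,x_2)=\tfrac12x_1^2+\int_0^{x_2}\gamma+\sum_j\chi_j(x_1)b_j(x_2).$$
By (15), the series and its gradient converge uniformly, so $F$ is $C^1$.

The function $k=16\sum_j\|\chi_j'\|_\infty^21_{E_j}$ is integrable by (15). Since the $\chi_j$ have disjoint supports, the distributional Hessian of every partial sum of the series is bounded below by $-\operatorname{diag}(2,\ k+8\pi\,d\gamma)$. Therefore
$$h(x)=x_1^2+\int_0^{x_2}\Big(8\pi\gamma(s)+\int_0^sk\Big)ds\qquad\text{and}\qquad g=F+h$$
are convex and $C^1$.

Let $P$ consist of the points $p\in(0,1)^2$ for which $p_1$ is outside all the supports and $p_2$ is not a dyadic rational. Then $|P|\ge1-\eta$. The series is nonnegative and vanishes when $x_1=p_1$. So the unique minimizer of $F_p$ is $\bar x=(p_1,\gamma^{-1}(p_2))$.

For large $j$, take the interval $I$ of $E_j$ at whose left endpoint $\gamma$ has a value
$$\gamma_I\in[p_2+2^{-j},\ p_2+2^{1-j}).$$
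The function $\gamma+b_j'$ exceeds $p_2$ at that endpoint. It is less than $p_2$ where $\gamma=\gamma_I+\frac34 2^{-j}$. Hence it equals $p_2$ at some $x_2^j\in I$.

Choose $x_1^j$ with $\chi_j(x_1^j)=1$ and $|x_1^j-p_1|\le w_j$. Then $x^j\to\bar x$ and $\|\nabla F_p(x^j)\|\le w_j$. The gap immediately to the left of $I$ lies between $\bar x_2$ and $x_2^j$, and on it $\gamma-p_2\ge2^{-j}$. Thus
$$\|x^j-\bar x\|\ge2^jw_j,\qquad s_j:=F_p(x^j)-F_p(\bar x)\ge w_j .$$
For every admissible $\varphi$, concavity gives $\varphi'(s_j)\|\nabla F_p(x^j)\|\le\varphi(s_j)\to0$. □

## 6. An Exact Penalty Parameter under a Random Translation

We return to $(RCP(a))$. Let $\operatorname{val}(a)$ be its optimal value, with $\operatorname{val}(a)=+\infty$ if it is infeasible. Put
$$\theta_a(x)=\operatorname{dist}(x,Y)+\operatorname{dist}\big(x,\mathbb R^n\setminus\operatorname{int}(X+a)\big).$$
The second term equals $\min_{\|u\|=1}\max\{0,\sigma_X(u)-\langle u,x-a\rangle\}$. Minimizing $f+\mu\theta_a$ therefore amounts to taking the best of a family of penalized convex subproblems, as in [20], with distances as the penalty functions.

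For a feasible problem define
$$\Lambda(a)=\inf\{\mu\ge0:\ f+\mu\theta_a\ge\operatorname{val}(a)\text{ on }\mathbb R^n\},$$
and put $\Lambda(a)=0$ for an infeasible one. If the problem is feasible and $\mu>\Lambda(a)$, the penalized and original problems have the same global minimizers.

The link between exact penalties and calmness of the optimal value goes back to Clarke [6]. We combine it with two facts about the standard Gaussian surface area of convex bodies in $\mathbb R^n$. It is at most $4n^{1/4}$ (Ball [3]), and for all large $n$ some body has area at least an absolute constant times $n^{1/4}$ (Nazarov [14]).

**Theorem 6.1** *Assume (B1) and (B2), and let $f$ be $L$-Lipschitz. Let $a$ be Gaussian with any mean and covariance $\varrho^2I$, $\varrho>0$. Then for every $t>0$,*
$$\mathbb P\big(\Lambda(a)>L+t\big)\le\frac{4n^{1/4}L\operatorname{diam}Y}{\varrho\,t}.$$
*The factor $n^{1/4}$ cannot be replaced by one of smaller order.*

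*Proof.* Let $m=\min_Yf$, $M=\max_Yf$ and $w=\min\{\operatorname{val},M\}$. For $m\le s<M$,
$$\{w>s\}=\{a:\ Y\cap\{f\le s\}\subset\operatorname{int}(X+a)\}$$
is bounded, open and convex. So $w$ is lower semicontinuous and quasi-concave. The function
$$w_t(a)=\min_b\,[w(a+b)+t\|b\|]$$
is $t$-Lipschitz and takes values in $[m,M]$. It is quasi-concave, being an infimum of quasi-concave functions.

Suppose that the problem is feasible and $w_t(a)=w(a)$. Given $x$, let $y$ and $x'$ be nearest points in $Y$ and in $\mathbb R^n\setminus\operatorname{int}(X+a)$, respectively. Then $b=y-x'$ satisfies $\|b\|\le\theta_a(x)$, and $y$ is feasible for $(RCP(a+b))$. Hence
$$\operatorname{val}(a)=w(a)\le f(y)+t\|b\|\le f(x)+(L+t)\theta_a(x).$$
Thus $\Lambda(a)\le L+t$.

If $w_t(a)<w(a)$, a minimizing $b$ is nonzero, and $w_t$ decreases with slope $t$ in the direction of $b$. Therefore $\|\nabla w_t\|=t$ almost everywhere on $\{w_t<w\}$. The coarea formula and Ball's bound give
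$$t\,\mathbb P(w_t(a)<w(a))\le\mathbb E\|\nabla w_t(a)\|\le4n^{1/4}(M-m)/\varrho.$$
Since $M-m\le L\operatorname{diam}Y$, the inequality follows.

For sharpness, let $K\subset\mathbb R^{n-1}$ be one of Nazarov's bodies, and let $0<\kappa<1/2$. Take $f(x)=x_n$, $Y=[0,e_n]$ and
$$X=\{(\xi,z):\ \operatorname{dist}(\xi,K)+\kappa z\le3\kappa,\ z\ge-3\}.$$
Let $a=(\bar a,a_n)$ be standard Gaussian, and put $r=\operatorname{dist}(-\bar a,K)$. Consider the event
$$|a_n|\le1,\qquad2+a_n\le r/\kappa\le\tfrac52+a_n .$$
On this event, $\operatorname{val}(a)=3+a_n-r/\kappa\in[1/2,1]$, whereas $f(0)=0$ and $\theta_a(0)\le\kappa\operatorname{val}(a)$. Hence $\Lambda(a)\ge1/\kappa$.

As $\kappa\to0$, the probability of the event divided by $\kappa$ tends to $\frac12\mathbb P(|a_n|\le1)$ times the Gaussian surface area of $K$. With $t=1/(2\kappa)$ and $\kappa$ small, $\mathbb P(\Lambda(a)>1+t)$ is therefore at least an absolute constant times $n^{1/4}/t$. □

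## 7. Conclusion

We have shown that the multivalued Legendre transform of any difference of finite convex functions is covered, up to a null set, by countably many $C^2$ graphs. For reverse convex programming with compact convex sets, this describes the translations at which transversality fails, and the stationary values and multipliers at almost every translation. In convex geometry, it gives second-order rectifiability of the directions of boundary segments.

The result concerns the structure of these sets in measure, and Theorem 5.4 shows that it does not imply pointwise stability. Exact penalization does not require that stability: for a Lipschitz objective, a finite exact penalty parameter exists for almost every translation, with the tail bound of Theorem 6.1.
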